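# A Sharp Threshold for Data-Selective Inference in Sparse Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks are often trimmed before analysis by rules that look at the links. Stein & Leng (2021) called this practice data-selective inference and asked whether it is valid. We answer the question for the homophily parameter of a directed logistic model with bounded mean degree, bounded sender and receiver effects, and i.i.d. finite-valued node covariates that interact symmetrically. Let $c_*$ be the density at which the covariates become weakly recoverable from the links. Below $c_*$, the unadjusted Wald region has asymptotically exact coverage, conditionally on the entire graph, for *every* rule that uses only the links and retains at least a fixed positive fraction of them. Above $c_*$, under a spanning condition that is automatic for a binary covariate, some such rule deletes an arbitrarily small fraction of the nodes and makes the estimator inconsistent. If the interaction model is saturated, no estimator is then uniformly consistent over models and rules. The threshold is positive exactly when the covariate has no first-order effect on expected degrees. For two symmetric blocks it is the Kesten–Stigum threshold.

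**Keywords:** Data-selective inference; Degree heterogeneity; Homophily; Post-selection inference; Sparse networks; Weak recovery.

## 1 Introduction

Relational data are now collected in most empirical disciplines, and a basic question about them is whether similar units tend to connect. The network that is analyzed, however, is often smaller than the one that was recorded. In the lawyer friendship data of Lazega (2001), Yan et al. (2019) set aside the nodes lacking incoming or outgoing links. Other analysts keep a giant component, impose a degree cutoff or peel the network down to a core. Stein & Leng (2021) documented how common this is. They showed that the giant component overstates the density of a sparse network, and warned that tests and other downstream analyses may suffer too.

Three features make the problem difficult.

1. **Selection uses the response.** The links determine which nodes survive.
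2. **The rule may be unknown.** Trimming is often informal, so a useful guarantee has to cover all rules.
3. **The network is sparse.** At bounded degree, even mild trimming removes a positive fraction of the nodes.

We work with a version of their model that has node covariates. The covariates $x_1,\dots,x_n$ are i.i.d. on a finite set. Given $x$, the links $A_{ij}$, $i\ne j$, are independent with
$$
\operatorname{logit}P(A_{ij}=1\mid x)=\alpha_i+\beta_j+\log(c/n)+\tau(x_i)+\tau(x_j)+\gamma^TZ(x_i,x_j). \tag{1}
$$
Here $c$ is the density, $\alpha$ and $\beta$ are bounded sender and receiver effects, $\tau$ is a main effect and $Z$ is symmetric. The homophily parameter $\gamma$ is the target.

A *link-based rule* chooses a node set $S$ from $A$ and independent randomization. It may know all the parameters and use unlimited computation, but it does not see $x$. The analyst receives the subnetwork induced on $S$ with its covariates, and proceeds as if no selection had occurred.

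### 1.1 Data-selective inference has a sharp threshold

Let $c_*$ be the density above which the links alone predict, better than chance, whether two nodes share a covariate value. This is the weak recovery threshold of community detection. We show that it also governs data-selective inference, although the covariates are observed and nothing needs to be detected.

- If $c<c_*$, the usual confidence region for $\gamma$ is asymptotically exact after every link-based rule that retains order $n$ links (Theorem 1).
- If $c>c_*$ and $Z$ satisfies a spanning condition, deleting an arbitrarily small fraction of the nodes can make the estimator inconsistent (Theorem 2).
- If $c>c_*$ and $Z$ is saturated, no other estimator restores uniform consistency over models and rules (Theorem 3).

### 1.2 The stochastic block model revisited

Stein & Leng (2021) simulated two symmetric blocks with known labels. The directed analogue has a uniform binary covariate, constant $\tau$ and $Z(a,b)=1\{a=b\}$. The estimator of $\gamma$ is half the log odds ratio of the $2\times2$ table of retained links.

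Suppose that $\alpha$ and $\beta$ have $o(n)$ nonzero entries. After directions are forgotten, typical pairs are linked with probability about $c_{\rm in}/n$ within blocks and $c_{\rm out}/n$ between them. By Proposition 1 below, $c<c_*$ then reads
$$
(c_{\rm in}-c_{\rm out})^2<2(c_{\rm in}+c_{\rm out}).
$$
In this region the textbook odds ratio interval survives every link-based rule that retains order $n$ links. Under the reverse strict inequality it does not. The bias found by Stein & Leng concerns the overall density, which our theorem does not protect.

### 1.3 Previous work and contributions

Handcock & Gile (2010) developed likelihood inference for networks sampled by ignorable designs. For independent observations, Prentice & Pyke (1979) showed that sampling on the response leaves logistic slopes intact. Their argument does not apply here, because links share node covariates and the graph can carry information about them.

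The closest work on arbitrary selection is Auerbach et al. (2026). In the spirit of Berk et al. (2013), they widen confidence intervals for link densities until these cover simultaneously over all large groups of nodes. Their groups may depend on covariates as well as links. We consider rules that do not see the covariates, and determine when no widening is needed for homophily.

The weak recovery threshold for two symmetric blocks was established by Mossel et al. (2015, 2018) and Massoulié (2014). See Gulikers et al. (2018) for degree heterogeneity, and Abbe & Sandon (2018) and Banks et al. (2016) for more blocks. Coja-Oghlan et al. (2018), for a class that includes disassortative block models, and Mossel et al. (2024), for general block models, proved that below the threshold the graph is contiguous to one without communities. Contiguity concerns the marginal law of $A$. We need the law of $x$ given $A$, at the $\sqrt n$ scale, along directions chosen after seeing $A$.

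**Main contributions.** Our main result is a conditional central limit theorem that is uniform over selections of order $n$ links. It holds all the way to $c_*$, even when no formula for $c_*$ is known. Two converses show that the threshold is sharp. The central step is to show that hidden covariates stay hidden when every link carries a noisy measurement of its score.

Several tools are borrowed. Truncating a likelihood ratio by the posterior overlap is taken from Coja-Oghlan et al. (2018) and Mossel et al. (2024). Block models with labelled links were studied by Lelarge et al. (2015), and low-degree expansions of block model likelihood ratios by Hopkins & Steurer (2017). Lemma 3 uses the calculation of Kesten & Stigum (1966) with a few revealed labels, as in Kanade et al. (2016). The passage from products to normal limits is due to McLeish (1974).

### 1.4 Notation and the plan

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\mathrm i$ for the imaginary unit. The constant $C$ does not depend on $n$ and may change from line to line. "With high probability" means with probability tending to one. Section 2 defines the estimator, Section 3 states the results and Section 4 concludes. All proofs are in the supplementary materials.

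## 2 Estimation

Let the covariate take values in $[q]$, $q\ge2$, with law $\pi$, and put
$$
\kappa(a,b)=\exp\{\tau(a)+\tau(b)+\gamma^TZ(a,b)\},\qquad \nu(a,b)=\pi_a\pi_b\kappa(a,b).
$$
By moving a constant into $c$, we assume that $\nu$ sums to one. It is then the limiting law of the covariates at the two ends of a link.

For $S\subset[n]$, let $M_S$ be the number of links inside $S$. Let $\hat\nu_S(a,b)$ be the proportion of them that go from a node with value $a$ to a node with value $b$. The estimator $\hat\gamma_S$ is the maximum likelihood estimator in the log-linear model
$$
\log\nu(a,b)=f_1(a)+f_2(b)+\gamma^TZ(a,b),
$$
fitted to $\hat\nu_S$ with $f_1$ and $f_2$ unrestricted. Equivalently, one maximizes a Poisson working likelihood over $S\times S$, with a sender and a receiver effect for every retained node. We write $\hat\gamma_S=\Gamma(\hat\nu_S)$.

Call a function *additive* if it has the form $f_1(a)+f_2(b)$. Call $h$ a *contrast* if it is orthogonal in $L^2(\nu)$ to all additive functions. Equivalently, $\kappa h$ has $\pi$-mean zero in each argument. Let $\tilde Z$ be the projection of $Z$ onto the contrasts, and let $J=\sum_{a,b}\nu\tilde Z\tilde Z^T$. When $J$ is invertible, the implicit function theorem shows that $\Gamma$ is smooth near $\nu$, with
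$$
\Gamma(\nu')-\gamma=J^{-1}\sum_{a,b}\nu'(a,b)\tilde Z(a,b)+O(\|\nu'-\nu\|^2). \tag{2}
$$
Let $\hat J_S$ be the value of $J$ at the fitted table. The unadjusted Wald statistic is
$$
W_S=M_S(\hat\gamma_S-\gamma)^T\hat J_S(\hat\gamma_S-\gamma),
$$
and we set $W_S=\infty$ if the estimator does not exist.

## 3 Theory

**Assumption 1.** The positive vector $\pi$, the density $c$, the functions $\tau$ and $Z$, and $\gamma\in\mathbb R^p$ are fixed. The function $Z$ is symmetric, and $t^TZ$ is additive only for $t=0$. The vectors $\alpha,\beta$ are deterministic and may depend on $n$, and their entries are uniformly bounded.

This assumption makes $J$ invertible. It does not require $\alpha$ or $\beta$ to be sparse.

### 3.1 The threshold

Put $g(a,b)=1\{a=b\}/\pi_a-1$. We say that the covariates are *hidden at density $c$* if
$$
\frac1{n^2}\sum_{i\ne j}E\big[E\{g(x_i,x_j)\mid A\}^2\big]\to0. \tag{3}
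$$
For block models, this is equivalent to the impossibility of weak recovery (Mossel et al. 2024). With all other parameters held fixed, define
$$
c_*=\sup\{c>0:\text{the covariates are hidden at }c\},\qquad \sup\emptyset=0.
$$

Call the model *balanced* if $\sum_b\pi_b\kappa(a,b)=1$ for all $a$, so that the covariate has no first-order effect on expected degrees. In that case let $\lambda$ be the largest absolute eigenvalue of the kernel $\kappa-1$ on $L^2(\pi)$. With $\mathbf a=(e^{\alpha_i})$ and $\mathbf b=(e^{\beta_i})$, set
$$
\rho_n=\frac{\mathbf a^T\mathbf b+\|\mathbf a\|\|\mathbf b\|}{n},\qquad \rho=\limsup_n\rho_n .
$$

**Proposition 1.** *Under Assumption 1, $c_*>0$ if and only if the model is balanced. For a balanced model $c_*\le1/(\lambda^2\rho)$, with equality if $q=2$ and $\pi$ is uniform.*

This adapts known facts about block models to directed degree heterogeneity. The inequality can be strict when there are many blocks (Banks et al. 2016).

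### 3.2 Inference below the threshold

**Theorem 1.** *Let Assumption 1 hold and let $c<c_*$. For every $\delta>0$,*
$$
\max_{S:\,M_S\ge\delta n}\ \sup_t\big|P(W_S\le t\mid A)-P(\chi^2_p\le t)\big|\to0
$$
*in probability, where an empty maximum is zero.*

Consequently, for any link-based rule with $P(M_S\ge\delta n)\to1$, the Wald region has asymptotically nominal coverage, both unconditionally and given $(A,S)$. The analyst need not know the rule or anything about the discarded nodes.

The conditional probability is over the covariates. The maximum is outside this probability, so the theorem does not assert that all the regions cover at the same time.

### 3.3 Inconsistency above the threshold

The function $h_0=g/\kappa$ is a contrast. For the converse, the fitted model must be sensitive to it.

**Assumption 2.** There is a vector $t$ such that $h_0-t^TZ$ is additive.

We call $Z$ *saturated* if every symmetric function is the sum of an additive function and some $t^TZ$. Saturation implies Assumption 2, and it is automatic for $q=2$. Assumption 2 also holds for any $q$ when $\pi$ is uniform, $\tau$ is constant and $Z(a,b)=1\{a=b\}$.

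**Theorem 2.** *Let Assumptions 1 and 2 hold and let $c>c_*$. For every $\varepsilon>0$ there are $\delta>0$ and a link-based rule, deleting at most $\varepsilon n$ nodes and at most $\varepsilon n$ links, such that*
$$
\limsup_nP(\|\hat\gamma_S-\gamma\|>\delta)>0 .
$$

On the full network the estimator is consistent at every density, so the failure is caused by selection. Changing the estimator does not remove it.

**Theorem 3.** *Let Assumption 1 hold, let $Z$ be saturated and let $c>c_*$. There are $\delta>0$ and a family of models (1) with this $Z$, each equipped with a link-based rule, such that the following hold.*

*(a) The family consists of the given model and of models with $\alpha=\beta=0$ whose other parameters lie in a compact set.*

*(b) Each rule retains $\lfloor\delta n\rfloor$ links with high probability.*

*(c) No estimator computed from the retained subnetwork and its covariates, with node names erased, is consistent for $\gamma$ uniformly over the family.*

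## 4 Conclusion

Under Assumptions 1 and 2, and apart from the single density $c=c_*$, inference on homophily survives all link-based rules that keep order $n$ links exactly when the links do not reveal the covariates. Below the threshold even the usual standard errors are correct.

The rules in Theorems 2 and 3 use the true parameters. They show that no universal guarantee exists above $c_*$, and say nothing about any particular rule such as the giant component. Continuous covariates, asymmetric interactions, reciprocity and the critical density are not treated here.

# Supplementary Materials

## A Proof of Theorem 1

### A.1 A Poisson version of the model

Put $w_{ij}=e^{\alpha_i+\beta_j}/n$. Given $x$, let links $i\to j$, $i\neq j$, arrive in independent Poisson processes of rates $w_{ij}\kappa(x_i,x_j)$. Let $G_c$ consist of the links that arrive by time $c$, with their arrival times. Let $A^\circ_{ij}$ indicate that $G_c$ contains a link $i\to j$. For such a link $e$ we write $h_e=h(x_i,x_j)$.

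For an observation $T$, the bracket $\langle\cdot\rangle_T$ averages over independent draws $x,x'$ from the law of the covariates given $T$. The symbols $P_0$ and $E_0$ refer to two independent draws from the prior.

Fix an orthonormal basis $\phi_1,\dots,\phi_{q-1}$ of the mean-zero functions in $L^2(\pi)$, and set
$$
V_i^{kl}=\phi_k(x_i)\phi_l(x_i'),\qquad R_{kl}=\frac1n\sum_iV_i^{kl}.
$$
For $f=\sum_kt_k\,\phi_k\otimes\phi_k$, expanding the square gives
$$
\frac1{n^2}\sum_{i,j}\langle f(x_i,x_j)\rangle_T^2=\sum_{k,l}t_kt_l\langle R_{kl}^2\rangle_T . \tag{4}
$$
Since $g=\sum_k\phi_k\otimes\phi_k$, condition (3) says that $E\langle\|R\|^2\rangle_A\to0$.

**Lemma 1.** *The total variation distance between $(x,A)$ and $(x,A^\circ)$ tends to zero. The covariates are hidden at $c$ if and only if $E\langle\|R\|^2\rangle_{G_c}\to0$.*

*Proof.* Given $x$, the two link probabilities are $y/(1+y)$ and $1-e^{-y}$ with $y\asymp1/n$. They differ by $O(n^{-2})$. The squared Hellinger distance is therefore $O(n^{-3})$ per pair and $O(1/n)$ in total. This proves the first claim, and shows that we may replace $A$ by $A^\circ$ in (3).

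The posterior given $G_c$ is the posterior given $A^\circ$, reweighted by the likelihood of the link multiplicities. A Poisson($y$) variable conditioned to be positive equals $k$ with probability $(1+O(y))y^{k-1}/k!$. As a function of $x$, the reweighting factor thus varies by a factor of at most $\exp\{C(\text{number of repeated links}+|G_c|/n)\}=O_P(1)$. Since $\|R\|^2$ is bounded and nonnegative, its two posterior averages tend to zero together. ∎

We use the following facts about a Poisson process $Y$ with finite intensity measure $\mu$ (Last & Penrose 2017, Chapters 3, 4, 12 and 18). Let $Y^{(j)}$ count the ordered $j$-tuples of distinct points. For bounded $f$, the Mecke formula and the generating functional give
$$
E\int f\,dY^{(j)}=\int f\,d\mu^j,\qquad E\prod_{\omega\in Y}(1+f(\omega))=e^{\int f\,d\mu}.
$$
The Poincaré inequality states that $\operatorname{Var}F(Y)\le E\int\{F(Y+\delta_\omega)-F(Y)\}^2\,d\mu(\omega)$ for square-integrable $F$. Finally, for bounded symmetric $f$, the integrals
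$$
I_k(f)=\sum_{j=0}^k(-1)^{k-j}\binom kj\iint f\,dY^{(j)}\,d\mu^{k-j} \tag{5}
$$
satisfy $E\,I_k(f)I_l(f')=1\{k=l\}\,k!\int ff'\,d\mu^k$.

### A.2 Goal and approach

Theorem 1 will follow from the next result.

**Proposition 2.** *Let $c<c_*$ and let $h$ be a contrast. Let $u_e$, $e\in G_c$, be real weights determined by $G_c$. Suppose that $\sum_eu_e^2$ is bounded by a constant and that $\max_e|u_e|\le \bar u_n$ for a deterministic sequence $\bar u_n\to0$. Then, for every real $t$,*
$$
E\Big|\Big\langle\prod_{e\in G_c}(1+\mathrm itu_eh_e)\Big\rangle_{G_c}-1\Big|\to0 .
$$

We attach to each link a random sign that is slightly biased by $h_e$. We show that the signs leave the covariates hidden in the directions that matter, and then that the likelihood ratio of the signed network is close to a polynomial. The coefficients of this polynomial in the signs have bounded $\ell_1$ norm. It therefore cannot correlate with any statistic that spreads its weight over many signs, however the weights were chosen.

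### A.3 An information inequality

In this subsection the model is balanced. Put $\xi=\kappa-1$, and choose the basis so that $\xi=\sum_k\lambda_k\phi_k\otimes\phi_k$ with $|\lambda_1|=\lambda$.

Fix a contrast $h$ with $|h|\le1$, and $\theta\in[0,1/2]$. Given $x$ and the links, give each link an independent sign $s_e=\pm1$ with mean $\theta h_e$. Call the signed network $Y_c$ and its law $P$. A signed link is a point $\omega=(i,j,\text{time},s)$.

Let $Q$ be the law of the Poisson process with intensity $\Lambda=w_{ij}\,d(\text{time})\otimes(\text{uniform sign})$ on the times $[0,c]$. Given $x$, the process $Y_c$ has intensity $(1+\xi_x)\Lambda$, where
$$
\xi_x(\omega)=\xi(x_i,x_j)+s\theta\tilde\xi(x_i,x_j),\qquad\tilde\xi=\kappa h .
$$
The function $1+\xi_x$ is bounded away from zero and infinity. Moreover, $\xi_x(\omega)$ has mean zero in each of $x_i$ and $x_j$.

The likelihood ratio $L=dP/dQ$ is the prior average of $e^{-\int\xi_xd\Lambda}\prod_{\omega\in Y_c}(1+\xi_x(\omega))$. By the generating functional, every nonnegative function $\Upsilon(x,x')$ satisfies
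$$
E_Q[L^2\langle\Upsilon\rangle_{Y_c}]=E_0[e^H\Upsilon], \tag{6}
$$
where
$$
H=\int\xi_x\xi_{x'}\,d\Lambda=c\sum_{i\ne j}w_{ij}\big\{\xi(x_i,x_j)\xi(x_i',x_j')+\theta^2\tilde\xi(x_i,x_j)\tilde\xi(x_i',x_j')\big\}.
$$

Let $F(c,\theta)=\mathrm{KL}(P\|Q)$. A sign of mean $y$ has divergence at most $y^2$ from a uniform sign. The chain rule and convexity therefore give
$$
F(c,\theta)\le F(c,0)+C\theta^2n . \tag{7}
$$
Finally, put $\xi_2=\sum_k\lambda_k^2\phi_k\otimes\phi_k$ and
$$
D(T)=\frac1{n^2}\sum_{i,j}E\langle\xi_2(x_i,x_j)\rangle_T^2=\sum_{k,l}\lambda_k^2\lambda_l^2\,E\langle R_{kl}^2\rangle_T .
$$

**Lemma 2.** *Let $G'$ consist of the unsigned links arriving in a fixed time interval of length $c'>0$, and let $Q'$ be its law when $\kappa\equiv1$. If $T$ is independent of $G'$ given $x$, then*
$$
D(T)\le\frac Cn\big\{1+E\,\mathrm{KL}(P_{G'\mid T}\|Q')\big\},
$$
*where $C$ does not depend on $T$.*

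*Proof.* Call the links sent by node $j$ its row. The rows are independent under $Q'$, so the divergence is at least the sum of the divergences of the rows.

For distinct $i,j,k$, consider the event that row $j$ consists of one link to $i$ and one link to $k$. Its $Q'$-probability is at least $1/(Cn^2)$. On this event, the density of the row given $T$ is
$$
f_{jik}=\Big\langle\kappa(x_j,x_i)\kappa(x_j,x_k)\exp\Big\{-c'\sum_{l\ne j}w_{jl}\xi(x_j,x_l)\Big\}\Big\rangle_T .
$$
These densities are bounded. Since $\mathrm{KL}\ge\int(\sqrt f-1)^2\,dQ'$ for a density $f$,
$$
E\,\mathrm{KL}(P_{G'\mid T}\|Q')\ge\frac1{Cn^2}\sum_{i,j,k\text{ distinct}}E(f_{jik}-1)^2 .
$$
By balance, the exponent in $f_{jik}$ has mean square $O(1/n)$, and it is bounded. Removing the exponential thus changes $f_{jik}$ by $O(n^{-1/2})$ in $L^2$. With the same accuracy,
$$
\frac1n\sum_j\kappa(x_j,x_i)\kappa(x_j,x_k)=1+\xi_2(x_i,x_k).
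$$
Jensen's inequality for the average over $j$ completes the proof. Coincident indices contribute $O(1/n)$. ∎

Take $T=Y_c$ and let $G'$ be the links arriving in $(c,\bar c\,]$. The chain rule bounds the expected divergence by $F(\bar c,\theta)$. Hence, for fixed $c<\bar c$,
$$
D(Y_c)\le C\{1+F(\bar c,\theta)\}/n, \tag{8}
$$
with $C$ independent of $\theta$.

### A.4 Consequences of hidden covariates

Define
$$
z_\pm=\Big(\frac{\|\mathbf a\|\|\mathbf b\|}{2n}\Big)^{1/2}\Big(\frac{\mathbf a}{\|\mathbf a\|}\pm\frac{\mathbf b}{\|\mathbf b\|}\Big).
$$
These vectors are orthogonal and their entries are $O(n^{-1/2})$. They satisfy
$$
w+w^T=z_+z_+^T-z_-z_-^T,\qquad\|z_-\|^2\le\|z_+\|^2=\rho_n. \tag{9}
$$

**Lemma 3.** *If the covariates are hidden at $c$, then (i) the model is balanced, (ii) $F(c,0)=o(n)$, and (iii) $c\lambda^2\rho\le1$.*

*Proof.* (i) Suppose not, and take $\phi_1(a)$ proportional to $\sum_b\pi_b\kappa(a,b)-1$. The out-degree of node $i$ has bounded second moment, and its covariance with $\phi_1(x_i)$ is bounded away from zero. By Cauchy–Schwarz, $E\langle\phi_1(x_i)\rangle_{G_c}^2\ge1/C$ for every $i$. The average of these quantities is $E\langle R_{11}\rangle_{G_c}$, which contradicts Lemma 1.

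(ii) Reveal the ordered pairs one at a time. Given the past, the process on $(i,j)$ is a mixture of Poisson processes. Its divergence from its law under $Q$ is at most the chi-squared divergence, which equals
$$
\big\langle e^{cw_{ij}\xi(x_i,x_j)\xi(x_i',x_j')}\big\rangle_{\rm past}-1=cw_{ij}\langle\xi(x_i,x_j)\rangle_{\rm past}^2+O(n^{-2}).
$$
By Jensen's inequality, conditioning on all of $G_c$ can only increase the expected square. Summing and using (4) gives $F(c,0)\le Cn\,E\langle\|R\|^2\rangle_{G_c}+C=o(n)$.

(iii) Suppose not. Then there are $c'<c$ and $\eta>0$ such that $d=c'\rho_n$ satisfies $d\lambda^2\ge1+\eta$ along a subsequence. Reveal each covariate independently with probability $\varepsilon$. Let $T$ consist of $G_{c'}$ and the revealed values.

Apply Lemma 2 to the links arriving in $(c',c]$. The revealed values add a conditional mutual information, at most $\varepsilon n\log q$, to the expected divergence. By (ii),
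$$
D(T)\le C\varepsilon+o(1). \tag{10}
$$

We now bound $D(T)$ from below. The vector $y=\sqrt n\,z_+$ has entries bounded away from zero and infinity, and $c'(w+w^T)y=dy$. Ignore directions, and let $U_i$ be the sum of $\varepsilon^{-1}y_j\phi_1(x_j)$ over the self-avoiding paths of $\ell$ links in $G_{c'}$ from $i$ to a revealed node $j$. Then $U_i$ is a function of $T$. For fixed $\ell$ and $\varepsilon$,
$$
E[\phi_1(x_i)U_i]=(d\lambda_1)^\ell y_i+O(1/n).
$$

In $EU_i^2$, the pairs of paths whose union is not a tree contribute $O(1/n)$. Every other pair shares its first $k$ links and is disjoint afterwards. By balance, these pairs contribute at most $Cd^k(d\lambda)^{2(\ell-k)}$ for $k<\ell$, and at most $Cd^\ell/\varepsilon$ for $k=\ell$. Therefore
$$
EU_i^2\le C(d\lambda)^{2\ell}\Big\{\sum_{k<\ell}(1+\eta)^{-k}+\varepsilon^{-1}(1+\eta)^{-\ell}\Big\}+O(1/n),
$$
with $C$ independent of $\ell$ and $\varepsilon$.

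Choose $\ell$ with $(1+\eta)^{-\ell}\le\varepsilon$. Cauchy–Schwarz gives $E\langle\phi_1(x_i)\rangle_T^2\ge\delta_1$ for large $n$ in the subsequence, where $\delta_1>0$ does not depend on $\varepsilon$. Hence $D(T)\ge\lambda^4(E\langle R_{11}\rangle_T)^2\ge\lambda^4\delta_1^2$. For small $\varepsilon$ this contradicts (10). ∎

### A.5 A truncated second moment

Let $X$ be the vector with entries $z_\pm^TV^{kl}$, over both signs and all $k,l$ with $\lambda_k\lambda_l\ne0$. For $r>0$ define $\mathcal B=\{\|X\|\le r\sqrt n\}$. Inserting the positive weights $\lambda_k^2\lambda_l^2$ and expanding as in (4),
$$
E\langle\|X\|^2\rangle_T\le C\sum_\pm\sum_{i,j}z_{\pm,i}z_{\pm,j}\,E\langle\xi_2(x_i,x_j)\rangle_T^2\le CnD(T).
$$
Markov's inequality then gives
$$
E\langle1_{\mathcal B^c}\rangle_T\le CD(T)/r^2. \tag{11}
$$

**Lemma 4.** *Let the model be balanced and let $c_2\lambda^2\rho<1$. There are $r,\theta_0>0$ and $p_1>1$ such that, for all $c\le c_2$ and $\theta\le\theta_0$,*
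$$
E_0[e^{p_1|H|}1_{\mathcal B}]\le C,\qquad P_0(\mathcal B^c)\le Ce^{-n/C}.
$$

*Proof.* Adding the terms $i=j$ to $H$ changes it by $O(1)$. By (9), the part of $H$ involving $\xi$ then equals
$$
\frac c2\sum_{k,l}\lambda_k\lambda_l\big\{(z_+^TV^{kl})^2-(z_-^TV^{kl})^2\big\}. \tag{12}
$$
Let $\bar X$ collect $n^{-1/2}\mathbf a^TV^{kl}$ and $n^{-1/2}\mathbf b^TV^{kl}$ over all $k,l$. Since $\tilde\xi$ has mean zero in each argument, the part involving $\tilde\xi$ is $\theta^2$ times a bounded quadratic form in $\bar X$. Hence
$$
|H|\le\tfrac12c_2\lambda^2\|X\|^2+C\theta^2\|\bar X\|^2+C .
$$

Under $P_0$ the variables $V_i^{kl}$ are centred, bounded and orthonormal, and they are independent across $i$. By Hoeffding's inequality, $X$ and $\bar X$ are uniformly sub-Gaussian. This proves the second claim.

By (9), $\operatorname{Cov}(X)\preceq\rho_nI$. Apply Bernstein's inequality on an $\varepsilon$-net of the unit sphere, whose dimension is fixed. For $y\le r\sqrt n$ we obtain
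$$
P_0(\|X\|>y)\le C_\varepsilon\exp\Big\{-\frac{(1-\varepsilon)^2y^2}{2(\rho_n+Cr)}\Big\}.
$$
For small $\varepsilon$ and $r$, integrating this tail shows that $E_0[\exp(p_2c_2\lambda^2\|X\|^2/2)1_{\mathcal B}]$ is bounded for some $p_2>1$. Take $1<p_1<p_2$. For small $\theta_0$, Hölder's inequality absorbs the term in $\bar X$. ∎

The next lemma shows that signs of a small but *fixed* strength leave the overlap negligible.

**Lemma 5.** *Let $c<c_*$. There are $r,\theta>0$ and $p_1>1$ such that the bounds of Lemma 4 hold at $c$ and $E\langle1_{\mathcal B^c}\rangle_{Y_c}\to0$.*

*Proof.* Choose $c<c_2<c_3$ with the covariates hidden at $c_3$. By Lemma 3, Lemma 4 applies to $c_2$. Fix its $r$ and $p_1$. By (7), (8) and Lemma 3(ii),
$$
D(Y_{c_2})\le C\theta^2+o(1).
$$
By (11), we can fix $\theta\in(0,\theta_0]$ so small that the event $\mathcal G=\{\langle1_{\mathcal B}\rangle_{Y_{c_2}}\ge1/2\}$ has probability at least $3/4$ for large $n$.

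Let $L$ be the likelihood ratio at density $c_2$. By (6) and Lemma 4, $E_Q[L^21_{\mathcal G}]\le2E_0[e^H1_{\mathcal B}]\le C$. Hence $P(L>y,\,\mathcal G)\le C/y$. It follows that $P(\log L\le C)\ge1/2$.

We claim that $\operatorname{Var}_P(\log L)=O(n)$. Adding a point $\omega$ multiplies $L$ by $\langle1+\xi_x(\omega)\rangle$, so it changes $\log L$ by at most $C$. The Poincaré inequality gives $\operatorname{Var}(\log L\mid x)\le Cn$. If one $x_i$ is changed, the two Poisson processes can be coupled to differ in $O(1)$ points on average. So $E(\log L\mid x)$ has bounded differences, and the Efron–Stein inequality proves the claim.

Chebyshev's inequality now forces $F(c_2,\theta)=E_P\log L=O(\sqrt n)$. Applying (8) a second time, with $\bar c=c_2$, gives $D(Y_c)\to0$. The conclusion follows from (11). ∎

### A.6 Polynomial approximation

Fix $c<c_*$ and the constants of Lemma 5. Let $f_k(\omega_1,\dots,\omega_k)$ be the prior mean of $\prod_{l\le k}\xi_x(\omega_l)$. Using (5) with $\mu=\Lambda$, define
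$$
\Phi_K=\sum_{k=0}^KI_k(f_k)/k!.
$$
The Mecke formula, applied given $x$, yields $E_PI_k(f_k)=\int f_k^2\,d\Lambda^k=E_0H^k$. Together with orthogonality under $Q$, this gives
$$
E_P\Phi_K=E_Q\Phi_K^2=\sum_{k\le K}E_0H^k/k!. \tag{13}
$$

Call a tuple of links *leafless* if no node is an endpoint of exactly one of them. If a node is an endpoint of exactly one, averaging over its covariate gives $f_k=0$. Thus $|f_k|\le C^k1\{\text{leafless}\}$.

Define $\Psi_K$ like $\Phi_K$, with $f_k$ replaced by this bound and the factors $(-1)^{k-j}$ removed from (5). Then $\Psi_K$ depends only on $G_c$, and it bounds the sum of the absolute values of all terms of $\Phi_K$. Moreover,
$$
E_P\Psi_K^2+E_Q\Psi_K^2\le C_K. \tag{14}
$$
To see this, expand the square according to which points of the two tuples coincide, and apply the Mecke formula. Under $Q$, and under $P$ given $x$, the intensity is at most $C\Lambda$. Gluing two leafless tuples along some links gives a leafless tuple. A leafless tuple of $l$ links involves at most $l$ nodes. There are therefore $O(n^l)$ choices of endpoints, each of mass $O(n^{-l})$.

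**Lemma 6.** $\lim_{K\to\infty}\limsup_nE_Q|L-\Phi_K|=0$.

*Proof.* By Lemma 5 there are $\varepsilon_n\to0$ such that $\mathcal G_n=\{\langle1_{\mathcal B}\rangle_{Y_c}\ge1-\varepsilon_n\}$ has $P$-probability tending to one. Put $\tilde L=L1_{\mathcal G_n}$. Then $E_Q|L-\tilde L|=P(\mathcal G_n^c)\to0$. By (6) and Lemma 4, $E_Q\tilde L^2\le E_0[e^H1_{\mathcal B}]+o(1)$.

By (14) and Cauchy–Schwarz, $E_P[\Phi_K1_{\mathcal G_n^c}]\to0$. Expanding the square and using (13),
$$
E_Q(\tilde L-\Phi_K)^2\le E_0[e^H1_{\mathcal B}]-\sum_{k\le K}E_0H^k/k!+o(1).
$$
Since $|H|\le Cn$ and $P_0(\mathcal B^c)$ is exponentially small, we may insert $1_{\mathcal B}$ into each moment. Since $|H|^k/k!\le p_1^{-k}e^{p_1|H|}$, the right-hand side is at most
$$
\sum_{k>K}p_1^{-k}E_0[e^{p_1|H|}1_{\mathcal B}]+o(1)\le Cp_1^{-K}+o(1).\qquad∎
$$

*Proof of Proposition 2.* By rescaling $t$, assume that $|h|\le1$. Put
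$$
\psi=\prod_{e\in G_c}(1+\mathrm itu_es_e/\theta)-1 .
$$
This variable is bounded uniformly in $n$, because $\sum_eu_e^2$ is bounded. Also $E_P(\psi\mid G_c,x)=\prod_e(1+\mathrm itu_eh_e)-1$. It thus suffices to prove that $E_P[f\psi]\to0$ uniformly over functions $f$ of $G_c$ with $|f|\le1$. We have
$$
|E_P[f\psi]|\le|E_Q[\Phi_Kf\psi]|+C\,E_Q|L-\Phi_K|.
$$

Under $Q$, the signs are independent and uniform given $G_c$. Each term of $\Phi_K$ involves the signs of at most $K$ links. Averaging over all other signs removes their factors from $\psi$. What remains of $\psi$ has modulus at most $(1+|t|\bar u_n/\theta)^K-1$. Therefore
$$
|E_Q[\Phi_Kf\psi]|\le\{(1+|t|\bar u_n/\theta)^K-1\}\,E_Q\Psi_K\to0
$$
by (14). Let $K\to\infty$ and apply Lemma 6. ∎

### A.7 Putting it all together

*Proof of Theorem 1.* Let $S=S(A)$ attain the maximum, whenever an admissible set exists. By monotonicity of distribution functions it is enough to treat a fixed $t$. We must then show that the expectation of $1\{W_S\le t\}-P(\chi_p^2\le t)$, multiplied by any function of $A$ that is bounded by one and supported on $\{M_S\ge\delta n\}$, tends to zero.

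By Lemma 1 we may replace $A$ by $A^\circ$. It then suffices to prove convergence conditionally on $G_c$. Identify each link of $A^\circ$ with its first copy in $G_c$, and write $M=M_S$.

All degrees are dominated by Poisson variables of bounded mean. With high probability they are therefore at most $\log n$, and their squares sum to at most $Cn$. We work on the event that these bounds hold and $M\ge\delta n$. Off this event, all weights below are zero.

*Step 1: the margins.* Let $v_i$ be the out-degree of $i$ inside $S$ divided by $M$, with $v_i=0$ for $i\notin S$. Then $\|v\|^2\le C/n$ and $\max_iv_i\le C\log n/n$.

Fix $c_1\in(c,c_*)$. Give weight
$$
u_e=\frac{\sqrt n\,v_iv_j}{(c_1-c)w_{ij}}
$$
to each link $i\to j$ arriving in $(c,c_1]$, and weight zero to earlier links. Then $\max_e|u_e|\le C\log^2n/\sqrt n$.

Let $\Pi=\prod_e(1+\mathrm itu_e(h_0)_e)$. Since $\kappa h_0=g$, the generating functional gives
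$$
E(\Pi\mid G_c,x)=\exp\Big\{\mathrm it\sqrt n\sum_{i\ne j}v_iv_jg(x_i,x_j)\Big\}.
$$
Given $(G_c,x)$, the sum $\sum_eu_e^2$ has mean at most $Cn^2\|v\|^4\le C$. The generating functional then also gives $E|\Pi|^2\le C$. Hence setting all weights to zero on $\{\sum_eu_e^2>y\}$ changes $E\Pi$ by $O(y^{-1/2})$.

Apply Proposition 2 at density $c_1$ and let $y\to\infty$. We obtain $E\Pi\to1$ for every $t$. So $\sqrt n\sum_{i\ne j}v_iv_jg(x_i,x_j)\to0$ in probability. The diagonal terms are $O(n^{-1/2})$, and
$$
\sum_{i,j}v_iv_jg(x_i,x_j)=\sum_k\Big\{\sum_iv_i\phi_k(x_i)\Big\}^2 .
$$
Thus the first margin of $\hat\nu_S$ is $\pi+o_P(n^{-1/4})$. The same argument with in-degrees treats the second margin.

*Step 2: the contrasts.* Let $h$ be a contrast. Apply Proposition 2 with weight $1/M$ on each retained link. The product equals $\exp(\mathrm it\sum\hat\nu_Sh)\{1+O(1/M)\}$, so $\sum\hat\nu_Sh\to0$ in probability. Every function is the sum of an additive function and a contrast, and by balance both margins of $\nu$ equal $\pi$. With Step 1, this gives $\hat\nu_S\to\nu$ in probability.

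Now use weight $M^{-1/2}$. The product equals
$$
\exp\Big\{\mathrm it\sqrt M\sum\hat\nu_Sh+\frac{t^2}2\sum\hat\nu_Sh^2+O(M^{-1/2})\Big\}.
$$
The second sum is bounded and converges in probability to $\sum\nu h^2$. By Proposition 2, the conditional characteristic function of $\sqrt M\sum\hat\nu_Sh$ given $G_c$ converges in probability to that of $N(0,\sum\nu h^2)$.

*Step 3: the estimator.* Steps 1 and 2 give $\|\hat\nu_S-\nu\|=o_P(n^{-1/4})$. By (2),
$$
\sqrt M(\hat\gamma_S-\gamma)=J^{-1}\sqrt M\sum\hat\nu_S\tilde Z+o_P(1).
$$
Apply Step 2 to all linear combinations of $\tilde Z$. The conditional law of the right-hand side converges in probability to $N(0,J^{-1})$. Since $\hat J_S\to J$ in probability, the theorem follows. ∎

## B Proof of Theorem 2

We return to model (1). Let $A^{-ij}$ be $A$ with the entries $(i,j)$ and $(j,i)$ hidden. Let $\sigma_{ij}=\sigma_{ji}\in\{\pm1\}$ be the sign of $E\{g(x_i,x_j)\mid A^{-ij}\}$, with ties set to $+1$.

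The two hidden entries vanish with probability $1-O(1/n)$, and learning this changes the posterior by a factor $1+O(1/n)$. Since $\kappa h_0=g$,
$$
E[A_{ij}\sigma_{ij}h_0(x_i,x_j)]=cw_{ij}\,E\big|E\{g(x_i,x_j)\mid A\}\big|+O(n^{-2}).
$$
For $c>c_*$, condition (3) fails, and $g$ is bounded. Hence, for any deterministic weights $r_{ij}\le1$ that are bounded away from zero, there is $\delta_0>0$ such that along a subsequence
$$
E\sum_{i\ne j}r_{ij}A_{ij}\sigma_{ij}h_0(x_i,x_j)\ge\delta_0n . \tag{15}
$$

Take $r_{ij}=1$. For one of the two values of $\sigma_{ij}$, the sum of $h_0$ over the links with that value has mean at least $\delta_0n/2$ in modulus. Call those links *flagged*. For small $\eta>0$ consider two rules.

- **Rule I.** For each flagged link, delete each of its endpoints independently with probability $\eta$.
- **Rule II.** For each flagged link, delete both endpoints together with probability $\eta$.

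Let $\Delta$ be the sum of $h_0$ over the links that are lost. Let $k_i$ count the flagged links at $i$, and $k_{ij}$ those between $i$ and $j$. Given $(A,x)$, the probabilities of losing a link $i\to j$ under the two rules differ by
$$
(1-\eta)^{k_i+k_j-k_{ij}}-(1-\eta)^{k_i+k_j}=\eta k_{ij}+O\{\eta^2(k_i+k_j)\}.
$$
Degrees have bounded second moments, and the expected number of reciprocated pairs is $O(1)$. Therefore
$$
E\Delta_{\rm I}-E\Delta_{\rm II}=\eta\,E\sum_{e\text{ flagged}}(h_0)_e+O(\eta^2n+1).
$$
For small $\eta$ and large $n$ in the subsequence, one of the two rules has $|E\Delta|\ge\delta_0\eta n/5$. We use that rule.

To bound the number $B$ of lost links, toss the deletion coins for all links, flagged or not. Then $B$ is at most the number of pairs of equal or adjacent links in which the first has a successful coin. This subgraph count has mean $O(\eta n)$ and variance $O(n)$. So $B\le C\eta n$ with high probability, and $EB^2\le C\eta^2n^2$ for large $n$. Since $|\Delta|\le CB$, the Paley–Zygmund inequality shows that $|\Delta|\ge\delta_0\eta n/10$ with probability bounded away from zero.

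The entries of the full table of link counts have means $c\,\nu(a,b)\sum_{i\ne j}w_{ij}+O(1)$ and variances $O(n)$. Hence $\|\hat\nu_S-\nu\|\le C\eta$ with high probability, and $\sum\hat\nu_Sh_0=-\Delta/M_S+o_P(1)$. Since $h_0$ is a contrast, Assumption 2 gives $h_0=t^T\tilde Z$. By (2),
$$
|t^TJ(\hat\gamma_S-\gamma)|\ge\eta/C-C\eta^2
$$
with probability bounded away from zero along the subsequence. The right-hand side is positive for small $\eta$.

At most $2B$ nodes are deleted. Modify the rule to delete nothing when $2B>\varepsilon n$. For small $\eta$ this event has vanishing probability, which completes the proof. ∎

## C Proof of Theorem 3

We construct a rule whose output imitates a sample of links from a model with a different $\gamma$.

*Step 1: a pool of links.* Put $r_{ij}=w_{ji}/(w_{ij}+w_{ji})$ and take a small $\eta>0$. Propose each unreciprocated link $i\to j$ independently with probability $\eta^2r_{ij}(1+\eta\sigma_{ij})$. Discard a proposed link if it shares an endpoint with another proposed link, or if some link of $A$ joins their endpoints. The remaining links form the *pool*, which is an induced matching.

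Proposal probabilities are at most $2\eta^2$. The number of discarded links is thus dominated by a subgraph count with mean $O(\eta^4n)$ and variance $O(n)$. With high probability, the table of counts of the pool is therefore
$$
\eta^2\{m_n\nu+\eta U+O(\eta^2n)\},
$$
where
$$
m_n=c\sum_{i\ne j}r_{ij}w_{ij}\asymp n,\qquad U(a,b)=\sum_{i\ne j}r_{ij}A_{ij}\sigma_{ij}1\{x_i=a,\,x_j=b\}.
$$
We have $\|U\|\le Cn$ with high probability and $E\|U\|^2\le Cn^2$. By (15) and the Paley–Zygmund inequality, $\sum Uh_0\ge\delta_0n/2$ with probability at least some $p_0>0$ along a subsequence.

Let $\hat\nu$ be the normalized table of the pool. Then $\|\hat\nu-\nu\|\le C\eta$ with high probability, and $\sum\hat\nu h_0\ge\eta/C-C\eta^2$ with probability at least $p_0-o(1)$. Saturation gives $h_0=t^T\tilde Z$. By (2) we can fix $\eta$ and $\delta_1>0$ such that, along the subsequence,
$$
P(\|\Gamma(\hat\nu)-\gamma\|\ge3\delta_1)\ge p_0-o(1). \tag{16}
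$$
From now on, constants may depend on $\eta$. The pool has at least $n/C$ links with high probability.

*Step 2: symmetry.* Because $\kappa$ is symmetric, given $x$ and $A+A^T$ the unreciprocated links have independent directions, with $P(i\to j)=w_{ij}/(w_{ij}+w_{ji})$. This law does not involve $x$, so each $\sigma_{ij}$ depends only on $A+A^T$.

By the choice of $r_{ij}$, a link is equally likely to be proposed in either direction. Let $\mathcal F$ be generated by $x$, $A+A^T$ and the proposed unordered pairs. Given $\mathcal F$, the directions in the pool are independent fair coins. Hence $\nu'=(\hat\nu+\hat\nu^T)/2$ is $\mathcal F$-measurable, and $E(\|\hat\nu-\nu'\|^2\mid\mathcal F)\le C/n$ with high probability. Also, with high probability $\nu'$ lies in a fixed compact set $\mathcal N$ of positive symmetric probability tables near $\nu$.

*Step 3: the rule.* Sample $m=\lfloor\delta n\rfloor$ links from the pool without replacement and retain their endpoints. If the pool is too small, retain nothing. With node names erased, the output is determined by its table of counts.

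Sampling $m$ items with and without replacement from $N$ items of $q^2$ kinds differs by at most $2q^2m/N$ in total variation (Diaconis & Freedman 1980). For tables with entries bounded below, the squared Hellinger distance between $\operatorname{Mult}(m,\hat\nu)$ and $\operatorname{Mult}(m,\nu')$ is at most $Cm\|\hat\nu-\nu'\|^2$. So, with high probability, the law of the output given $\mathcal F$ is within $C\sqrt\delta$ of $\operatorname{Mult}(m,\nu')$ in total variation.

*Step 4: the other models.* For $\nu'\in\mathcal N$, let $\pi'$ be its margin and put $\kappa'(a,b)=\nu'(a,b)/(\pi'_a\pi'_b)$. Take $\alpha=\beta=0$ and density one. By saturation this is a balanced model of the form (1), with homophily parameter $\Gamma(\nu')$. Its rule samples $m$ links uniformly from the components that consist of a single link, if there are that many.

By balance, the table of these components has mean $ne^{-4}\nu'+O(1)$. Its entries have variance $O(n)$ by the Efron–Stein inequality. Both bounds are uniform on $\mathcal N$. As in Step 3, for small $\delta$ the output is within $C\sqrt\delta+o(1)$ of $\operatorname{Mult}(m,\nu')$ in total variation.

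Suppose that an estimator $\check\gamma$ is uniformly consistent over these models. By Steps 3 and 4, under the given model
$$
P(\|\check\gamma-\Gamma(\nu')\|>\delta_1)\le C\sqrt\delta+o(1).
$$
Since $\Gamma(\hat\nu)-\Gamma(\nu')\to0$ in probability, (16) gives
$$
\limsup_nP(\|\check\gamma-\gamma\|\ge\delta_1)\ge p_0-C\sqrt\delta .
$$
This is positive for small $\delta$. ∎

## D Proof of Proposition 1

Lemma 3 shows that balance is necessary for $c_*>0$, and that $c_*\le1/(\lambda^2\rho)$.

For the remaining claims, let the model be balanced and take $\theta=0$. Suppose that $E_0e^{p_1H}$ is bounded for some $p_1>1$. The overlap $R$ is bounded and tends to zero in probability under $P_0$. By Cauchy–Schwarz, (6) and Hölder's inequality,
$$
\big(E_P\langle\|R\|^2\rangle_{G_c}\big)^2\le C\,E_Q[L^2\langle\|R\|^2\rangle_{G_c}]=C\,E_0[e^H\|R\|^2]\to0 .
$$
The covariates are then hidden, by Lemma 1.

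By (12), $H\le c\lambda^2\|X\|^2/2+C$, and $X$ is uniformly sub-Gaussian. The moment condition therefore holds for small $c$, so $c_*>0$.

If $q=2$ and $\pi$ is uniform, the $V_i^{11}$ are independent uniform signs under $P_0$. By (12), $H\le c\lambda^2(z_+^TV^{11})^2/2+C$. From $\cosh y\le e^{y^2/2}$ and a Gaussian integral,
$$
E_0\exp\{t(z_+^TV^{11})^2/2\}\le(1-t\rho_n)^{-1/2}\qquad\text{for }0\le t<1/\rho_n.
$$
The moment condition thus holds whenever $c\lambda^2\rho<1$, which gives $c_*=1/(\lambda^2\rho)$. ∎
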